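# Statistical and computational thresholds for feature selection in the Cox model under covariate-dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong the features of a sparse Cox model must be for selection consistency when censoring may depend arbitrarily on the covariates. Let $n$ be the sample size, $k$ the sparsity, $a$ the smallest nonzero coefficient and $\pi$ a lower bound on the probability of observing a failure. We assume polynomial dimension, a coefficient vector of bounded Euclidean norm, and sub-Gaussian covariates with a small-ball property. Up to factors $n^{\varepsilon}$, the threshold for consistent selection is $n\pi^3a^2=1$, against $n\pi a^2=1$ when censoring is independent of the covariates. A sequential polynomial-time procedure attains this threshold when $k^2$ is below $n\pi$. For larger $k$ it succeeds above $n\pi^5a^2=1$. No polynomial-time procedure can do better, assuming a published hardness conjecture for sparse principal component analysis with a negative spike. The same barrier holds unconditionally for low-degree polynomial tests, even with independent standard normal covariates.

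**Keywords** Cox proportional hazards model · Selection consistency · Covariate-dependent censoring · Sequential feature selection · Computational lower bounds

## 1 Introduction

Genomic survival studies record many more features than subjects, and often only a small fraction of the subjects fail under observation. The model of Cox (1972) is attractive here partly because it needs no model for censoring: the partial likelihood remains valid however dropout depends on the recorded covariates.

The theory of feature selection does not have this generality. Results for regularized estimators (Bradic et al. 2011; Huang et al. 2013) assume that the information matrix is nondegenerate in sparse directions. That matrix is computed within risk sets, so the assumption restricts the censoring as well as the covariates.

Sequential methods have been developed as fast alternatives (Hong et al. 2019; Lin et al. 2023). Yu and Luo (2022) add one feature at a time by its partial profile score (PPS) and stop by the extended BIC. They prove selection consistency for a fixed number of relevant features. Their proof uses a sign condition linking the failure and censoring distributions, which they regard as harmless in practice, and it measures the strength of a feature by its covariance with the failure indicator.

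This raises the question of whether any fast procedure can do without conditions on the censoring. We answer it under the assumptions of Sect. 3.1. Up to factors $n^\varepsilon$, the necessary and sufficient sample sizes are as follows.

| Censoring | Procedures allowed | Sample size |
|---|---|---|
| Independent of the covariates | All, or polynomial time | $1/(\pi a^2)$ |
| Covariate-dependent | All | $1/(\pi^3a^2)$ |
| Covariate-dependent | Polynomial time | $\min\{1/(\pi^5a^2),\ 1/(\pi^3a^2)+k^2/\pi\}$ |

Necessity in the last row rests on the hardness assumption of Buhai et al. (2024). Everything else in the table is unconditional. Thus censoring costs a factor $\pi^{-2}$ in information, and once $k^2$ exceeds the number of failures it costs another factor $\pi^{-2}$ in computation. We also show that PPS can pay the second factor with only two relevant features, where it is avoidable.

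The closest earlier results concern linear regression with a badly conditioned design. Buhai et al. (2024) and Kelner et al. (2024) gave evidence that efficient prediction can require $k^2$ observations, by reduction from negative-spike sparse principal component analysis (PCA). We use their source of hardness, but our covariates are well conditioned and the degeneracy is created by censoring. For covariance matrices with a few outlying eigenvalues, Kelner et al. (2023) used iterative peeling when the matrix is known. Kelner et al. (2024) obtained efficient prediction from about $k^4$ observations when it is unknown. Our first step is a semidefinite peeling procedure for which about $k^2$ failures suffice, and this is what makes the bounds match. Polynomial dependence on a retention probability also appears in truncated sparse regression (Bhattacharyya et al. 2020). Zilberstein et al. (2026) study efficient learning of the Cox model under outcome-dependent truncation. We know of no earlier computational threshold for feature selection in the Cox model.

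Section 2 describes the procedure, Sect. 3 gives the assumptions and theorems, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The Cox model

We observe $n$ independent copies of $(X,\delta,Z)$, where $Z\in\mathbb R^p$, $X=\min(T,C)$ and $\delta=I(T\le C)$. The failure time $T$ and the censoring time $C\in[0,\infty]$ are independent given $Z$, and $T$ has hazard

$$\lambda(t\mid Z)=\lambda_0(t)\exp(\beta_0^\top Z).\tag{1}$$

The baseline hazard $\lambda_0$ and the conditional law of $C$ are unknown. The target is $s_0=\{j:\beta_{0j}\ne0\}$.

### 2.2 Matched pairs and the profile matrix

We first reduce the data by a form of nested case-control sampling (Goldstein and Langholz 1992). Suppose that $\Pr(\delta=1)\ge\pi$, and divide the subjects into groups of size $G=\lceil4/\pi\rceil$. In each group, the *case* is the first subject observed to fail. The *control* is drawn uniformly from the other members then at risk. With an independent fair coin $y\in\{0,1\}$, put

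$$x=(2y-1)(Z_{\rm case}-Z_{\rm control}).$$

If there is no such pair, or if $\|x\|_\infty>\ln n$, call the group void and put $x=0$. The groups give independent observations $(x,y)$ from a logistic model with coefficient $\beta_0$ (Lemma 1). We split them into a bounded number of batches of equal size $N\asymp n\pi$.

Let $H=E(xx^\top)$, and let $\hat H$ be its empirical version in a batch. For a set $U$ of features, the subscript $c$ refers to $U^c$. The *profile matrix*

$$\hat H^U=\hat H_{cc}-\hat H_{cU}\hat H_{UU}^{-1}\hat H_{Uc}$$

describes the variation left in the other features after adjustment for $U$. Censoring can make $H$ nearly singular, but only in a few directions. We will put the features that carry the sparse directions of this kind into an initial set $U$.

### 2.3 A sequential feature selection procedure

The inputs are the bounds $k,a,\pi,K$ of Sect. 3.1 and a margin $\varepsilon\in(0,1)$. Put

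$$\nu=\varepsilon/12,\qquad \lambda=n^\nu/\sqrt N,\qquad m=k\ln n,\qquad J=\lceil5/\varepsilon\rceil,\qquad \sigma(t)=(1+e^{-t})^{-1}.$$

Every optimization below uses a new batch.

**Step 1 (initial set).** Version I takes $U=\emptyset$. Versions II and III put $\gamma=n^{-\nu}$, start from $U=\emptyset$, and repeat the following for at most $100/\nu^2$ rounds. Find a matrix $W$ that solves, to within $\gamma^2$,

$$\min\ \operatorname{tr}(\hat H^UW)\quad\text{subject to}\quad W\succeq0,\quad \operatorname{tr}W=1,\quad \sum_{i,j}|W_{ij}|\le m.\tag{2}$$

Version III also requires $W$ to have rank one. If $\operatorname{tr}(\hat H^UW)\ge3\gamma^2$, stop. Otherwise add to $U$ the indices of the $\lceil k/\gamma\rceil$ largest absolute entries of a leading eigenvector of $W$.

**Step 2 (pilot).** An estimator of stage $0$ minimizes, over $\|\theta\|\le K$,

$$\frac1N\sum_i\{\ln(1+e^{x_i^\top\theta})-y_ix_i^\top\theta\}+\lambda\|\theta_c\|_1.$$

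**Step 3 (refinement).** Take independent estimators $\theta^{(0)},\dots,\theta^{(J)}$ of the preceding stage, computed from disjoint batches. Put $S=U\cup\{j:|\theta^{(0)}_j|>a/2\}$, $t_i=x_i^\top\theta^{(0)}$ and

$$z_i=t_i+\frac{y_i-\sigma(t_i)}{\sigma'(t_i)}-\sum_{l=2}^J\frac{\sigma^{(l)}(t_i)}{l!\,\sigma'(t_i)}\prod_{h=1}^lx_i^\top(\theta^{(h)}-\theta^{(0)}).\tag{3}$$

The estimator of the next stage minimizes $(2N)^{-1}\sum_i(z_i-x_i^\top\theta)^2+\lambda\|\theta_{S^c}\|_1$.

**Step 4 (output).** Compute an estimator $\hat\theta$ of stage $J$ and return $\hat s=\{j:|\hat\theta_j|>a/2\}$.

Steps 2 and 3 use at most $(J+1)^{J+1}$ batches. Versions I and II solve a bounded number of convex programs, for which inverse polynomial accuracy is enough, so they run in polynomial time. Version III requires a nonconvex search.

Program (2) is the sparse PCA relaxation of d'Aspremont et al. (2007), applied to the smallest eigenvalue. Removing the penalty from selected features follows Zhang (2013). The last term of (3) corrects the bias of linearization by products of independent estimators, a device from functional estimation (Koltchinskii and Li 2023). It allows sparsity far beyond $\sqrt N$.

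## 3 Theoretical properties

Fix $K\ge4$ and $\kappa\ge1$. The parameters may vary with $n$, subject to

$$n\le p\le n^\kappa,\qquad k\ge1,\qquad ka^2\le K^2,\qquad n^{-1}\le\pi\le(20K)^{-1}.$$

We write $u\ll v$ if $u\le n^{-\varepsilon}v$ for some fixed $\varepsilon>0$ and all large $n$. The procedure is run with an $\varepsilon$ for which the hypotheses of the theorem in question hold.

### 3.1 Assumptions

Let $\mathcal C=\mathcal C(k,a,\pi)$ be the class of laws in Sect. 2.1 that satisfy the following.

(A1) $\Pr(\delta=1)\ge\pi$.

(A2) $\Pr(|u^\top Z|>t)\le2\exp(-t^2/K^2)$ for all unit vectors $u$ and all $t>0$.

(A3) $\Pr(\|PZ-z\|\le t)\le(Kt)^d$ for all $d\geq1$, all orthogonal projections $P$ of rank $d$, all $z$ and all $t>0$.

(A4) $|s_0|\le k$, $\|\beta_0\|\le K$, and $|\beta_{0j}|\ge a$ for $j\in s_0$.

A procedure is *selection consistent over* $\mathcal C$ if $\sup_{\mathcal C}\Pr(\hat s\ne s_0)\to0$.

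Condition (A1) is the only restriction on censoring. Since $\pi$ is a lower bound, the class includes lightly censored data. For suitable $K$, (A2) and (A3) hold for centered normal covariates whose covariance eigenvalues are bounded away from zero and infinity. They also hold for independent, centered, uniformly sub-Gaussian covariates with uniformly bounded densities (Rudelson and Vershynin 2015).

Unlike the assumptions of Yu and Luo (2022), (A3) excludes discrete covariates. Some such condition is needed, because censoring could remove one level of a binary covariate and leave its coefficient unidentified. On the other hand, we have no counterpart of their information bound (A5), sign condition (A6) or dominance condition (A7). Their $\ell_1$ bound on the coefficients is replaced by an $\ell_2$ bound. The restriction $ka^2\le K^2$ loses nothing, since (A4) implies $|s_0|a^2\le K^2$.

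One result uses the following assumption. It is the polynomial-time consequence of the assumption of Buhai et al. (2024), who verify theirs for low-degree and statistical query algorithms.

(H) Let $v\in\mathbb R^p$ be uniform among vectors with $h$ nonzero entries equal to $\pm h^{-1/2}$, and let $w=(-1,\sqrt h\,v^\top)^\top/\sqrt{h+1}$. Let $\vartheta\in(0,1)$, possibly depending on $h$, and let $p$ be polynomially bounded in $h\to\infty$. Suppose that $M=o(\min\{p,h^{2-\epsilon_0}\})$ for a fixed $\epsilon_0>0$. Then no randomized polynomial-time test distinguishes $M$ observations from $N(0,I_{p+1})$ and $M$ observations from $N(0,I_{p+1}-\vartheta ww^\top)$ with error probabilities tending to zero.

### 3.2 Main results

**Theorem 1**

1. *If $n\pi^3a^2\gg1$, Version III is selection consistent over $\mathcal C$. If $n\pi^3a^2\to0$, no procedure is, even when $Z\sim N(0,I_p)$.*
2. *Over the subclass in which $C$ is independent of $(T,Z)$, Version I is selection consistent if $n\pi a^2\gg1$, and no procedure is if $n\pi a^2\to0$.*

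**Theorem 2** *Selection consistency over $\mathcal C$ is achieved in polynomial time*

1. *by Version I, if $n\pi^5a^2\gg1$;*
2. *by Version II, if $n\pi^3a^2\gg1$ and $k^2\ll n\pi$.*

**Theorem 3** *Suppose that $n\pi^3a^2$ is bounded away from zero, $n\pi^5a^2\ll1$ and $k^2\gg n\pi$.*

1. *Under (H), no randomized polynomial-time procedure is selection consistent over $\mathcal C$. This remains true if the ratio of the density of $Z$ to the $N(0,I_p)$ density is required to be uniformly $1+o(1)$.*
2. *Without (H), there are $c>0$, an $n$-sample law $\mathbb Q$ from $\mathcal C$ with $s_0=\emptyset$, and a mixture $\mathbb P$ of $n$-sample laws from $\mathcal C$ with $s_0\neq\emptyset$, all with $Z\sim N(0,I_p)$, such that*
$$|E_{\mathbb P}f-E_{\mathbb Q}f|\le o(1)\{\operatorname{Var}_{\mathbb Q}f\}^{1/2}.$$
*The bound is uniform over all polynomials $f$ of degree at most $n^c$ in the covariates, with coefficients that are arbitrary square-integrable functions of $(X_i,\delta_i)_{i\le n}$.*

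**Theorem 4** *Suppose that $k\ge2$, $n\pi\to\infty$ and $n\pi^5a^2=o(\ln p)$. There are laws in $\mathcal C$ with $Z\sim N(0,I_p)$ and $|s_0|=2$ under which PPS, started from the empty set, returns $s_0$ with probability tending to zero, whatever its stopping rule.*

Theorems 1–3 give the table in Sect. 1. For example, let $a=k^{-1/2}$ and $\pi=k^{-1/4}$. The exponent of $k$ in the required sample size is $5/4$ under independent censoring and $7/4$ under covariate-dependent censoring. Under (H), it is $9/4$ in polynomial time. For constant $\pi$ there is no gap in the exponents: Version I is consistent for $a\gg n^{-1/2}$, which permits $k$ as large as $n^{1-\varepsilon}$.

In the least favorable laws, only subjects with central risk scores stay in the study. The signal measure of Yu and Luo (2022), $E(Z_j\delta)$, is then of order $a\pi^3$, while its sampling error is of order $\sqrt{\pi/n}$. This explains the fifth power. Theorem 3 says that, for large $k$ and under (H), no efficient method can substantially improve on this marginal comparison in the worst case.

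## 4 Conclusion

Censoring that leaves the partial likelihood valid can still make feature selection computationally hard. Under (A1)–(A4), we have found the exponents of the statistical threshold and, given (H), those of the polynomial-time threshold. The two separate when failures are rare and the sparsity exceeds the square root of their number.

The results are worst-case statements and are sharp only up to factors $n^\varepsilon$. They do not cover coefficient vectors of unbounded norm. The procedure uses many batches and is meant to prove attainability, so we make no claim about its performance at practical sample sizes.

## Appendix

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $A\prec B$ if $A\le n^{\epsilon}B$ w.o.p. for every $\epsilon>0$. These statements are uniform over $\mathcal C$ and over any deterministic vectors involved. They therefore survive polynomially many union bounds and apply to independent random vectors. Throughout, $n$ is large, and $c,c'$ denote positive constants.

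Put $\|u\|_H^2=u^\top Hu$, and likewise for $\hat H$. Let $\lambda_1(H)\le\lambda_2(H)\le\cdots$ be the eigenvalues of $H$. Under the hypotheses of each upper bound, $N$ is at least a positive power of $n$.

**Lemma 1** *We have $\Pr(y=1\mid x)=\sigma(\beta_0^\top x)$ and, for unit vectors $u$,*

$$\Pr(|u^\top x|>t)\le2G\exp\{-t^2/(4K^2)\}.\tag{4}$$

*For each fixed $d$, $\lambda_d(H)\ge c_d\pi^{2/d}$, where $c_d>0$ depends only on $d$ and $K$. If $C$ is independent of $(T,Z)$, then $\lambda_1(H)\ge c$.*

**Proof of Lemma 1** Let $F$ be the law of $Z$ and put $\bar F(t\mid z)=\Pr(X\ge t\mid Z=z)$. The failure time of the case and the covariates $z,z'$ of the case and control have joint sub-probability law

$$G(G-1)\,e^{\beta_0^\top z}\lambda_0(t)\bar F(t\mid z)\bar F(t\mid z')\,q(t)\,dt\,F(dz)F(dz').\tag{5}$$

Here $q(t)$ is an expectation over the other $G-2$ members. It is the mean of the indicator that none is observed to fail before $t$, divided by one plus their number at risk. Apart from $e^{\beta_0^\top z}$, (5) is symmetric in $z,z'$, which gives the logistic law. The coin $y$ is independent of the event that the group is void, so the law also holds at $x=0$. Inequality (4) follows from (A2), since $|u^\top x|\le2\max_{i\le G}|u^\top Z_i|$.

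A group with two observed failures has a pair. By Chebyshev's inequality this has probability at least $5/9$, so by (4) the group is nonvoid with probability at least $1/2$. Let $P$ project onto the first $d$ eigenvectors of $H$. Markov's inequality gives

$$\Pr\{\text{nonvoid},\ \|Px\|^2\le4d\lambda_d(H)\}\ge1/4.$$

If $j$ is the control, the case is the first observed failure in the group with $j$ deleted. The covariate of that subject is independent of $Z_j$. By (A3) and a union bound over $j$, the probability above is at most $G\{2K\sqrt{d\lambda_d(H)}\}^d$. This proves the eigenvalue bound.

Now let $C$ be independent of $(T,Z)$, and choose $t_1$ with $\Pr(T\le t_1)=\Pr(T<\infty)/2$. Since $\Pr(C\ge t)$ is nonincreasing, $\Pr(\delta=1,T\le t_1)\ge\pi/2$. The number of observed failures by $t_1$ is thus binomial with mean at least two, and it is at least two with probability at least $1/2$. By (5), given $z$ and $t\le t_1$, the control has law $\Pr(T\ge t\mid z')F(dz')/\Pr(T\ge t)\le2F(dz')$. Hence (A3) gives $\Pr\{|u^\top x|>1/(8K)\}\ge1/4-o(1)$ for every unit vector $u$. □

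By (4), $\|H\|\prec1$ and $|u^\top x|\prec\|u\|$. Also $e^{|u^\top x|}\prec1$ for bounded $\|u\|$. Let $\mu\le1$ be the lower bound on $\lambda_1(H)^{1/2}$ from Lemma 1. Thus $\mu=c\pi$ in general, and $\mu=c$ under independent censoring.

**Lemma 2** *Put $L=\ln^8n$. W.o.p., simultaneously for all $u$,*

$$\big|\|u\|_{\hat H}^2-\|u\|_H^2\big|\le\tfrac12\max\{\|u\|_H^2,\ L\|u\|_1^2/N\}.\tag{6}$$

*Consequently $H_{SS}/2\preceq\hat H_{SS}\preceq2H_{SS}$ whenever $L|S|\le N\mu^2$. If $N\mu^2\ge1$, then $\|b\|_{\hat H}\prec\|b\|_H$ for deterministic $b$.*

**Proof of Lemma 2** We use Theorem 1.1 of Brugiapaglia et al. (2021). Let $\|x\|_\infty\le B$ and $\mathcal T\subset\{\|u\|_1\le\sqrt s\}$, and let $\epsilon$ be below an absolute constant. If $N\ge cB^2\epsilon^{-2}s\ln(ep)\ln^2(sB^2/\epsilon)$, then with probability at least $1-2\exp\{-\epsilon^2N/(sB^2)\}$,

$$\sup_{\mathcal T}\big|\|u\|_{\hat H}^2-\|u\|_H^2\big|\le c'\epsilon\Big(1+\sup_{\mathcal T}\|u\|_H^2\Big),$$

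where $c,c'$ are absolute constants. Take $B=\ln n$, $s=N/L$, a small constant $\epsilon$, and $\mathcal T=\{\|u\|_1\le\sqrt s,\ \|u\|_H\le1\}$. Homogeneity gives (6). For $u$ supported on $S$, we have $\|u\|_1^2\le|S|\,\|u\|_H^2/\mu^2$, which gives the second claim. The last claim follows from Bernstein's inequality and the bound $(x^\top b)^2\le\|b\|_H^2\ln^2n/\mu^2$, which holds w.o.p. □

For $\gamma\le1$, call a set $U$ *$\gamma$-admissible* if $|U|\le k/\gamma^2$ and

$$\|u_c\|\le\|u\|_H/\gamma+\|u_c\|_1/\sqrt m\qquad\text{for all }u.\tag{7}$$

The empty set is $\mu$-admissible.

**Lemma 3** *Let $\gamma=n^{-\nu}$ and $N\pi^2\ge k\gamma^{-4}$. For Version II, assume also that $N\ge k^2\gamma^{-4}$. Then w.o.p. Step 1 of Version II or III returns a $\gamma$-admissible set.*

**Proof of Lemma 3** Condition on the current $U$. Since the number of rounds is bounded, $|U|\le k/\gamma^2\le\gamma^2N\pi^2$. In particular, $\hat H_{UU}$ is invertible w.o.p. If $\|u_c\|=1$ and $\|u_c\|_1^2\le m$, then $\|u\|_1^2\le2m+2|U|\,\|u\|_H^2/\mu^2$. So (6) gives

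$$\tfrac12(\|u\|_H^2-\gamma^2)\le\|u\|_{\hat H}^2\le\tfrac12(3\|u\|_H^2+\gamma^2).\tag{8}$$

Suppose that the round stops. For every such $u$, the matrix $u_cu_c^\top$ is feasible, so $\|u\|_{\hat H}^2\ge u_c^\top\hat H^Uu_c\ge2\gamma^2$. By (8), $\|u\|_H\ge\gamma$, and (7) follows by homogeneity. It remains to bound the number of rounds that do not stop.

In such a round, write $W=\mathbb E(u_cu_c^\top)$ for an auxiliary random vector $u_c$, and set $u_U=-\hat H_{UU}^{-1}\hat H_{Uc}u_c$. Then $\mathbb E\|u\|_{\hat H}^2<3\gamma^2$. We claim that

$$\mathbb E\|u\|_H^2\prec\gamma.\tag{9}$$

In Version III this follows from (8). For Version II, put $\Delta=\hat H-H$. The vector $H_{UU}^{-1/2}x_U$ has identity second moment and squared norm at most $|U|\ln^2n/\mu^2\prec N\gamma^2$. The matrix Bernstein inequality (Tropp 2012) gives $\|H_{UU}^{-1/2}\Delta_{UU}H_{UU}^{-1/2}\|\prec\gamma$. By the scalar Bernstein inequality, all entries of $\Delta_{cc}$ and of $\Gamma=H_{UU}^{-1/2}\Delta_{Uc}$ are $\prec N^{-1/2}$.

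Each row $\Gamma_l$ therefore satisfies $\mathbb E(\Gamma_lu_c)^2=\Gamma_lW\Gamma_l^\top\prec m/N$. Put

$$q=\mathbb E\|H_{UU}^{1/2}u_U\|^2\le2\,\mathbb E\|u\|_H^2+2\|H\|.$$

Applying the Cauchy–Schwarz inequality to the cross term, we obtain

$$|\mathbb E(u^\top\Delta u)|\prec\gamma q+\sqrt{q|U|m/N}+m/\sqrt N\prec\gamma(1+\mathbb E\|u\|_H^2).$$

Since $\gamma\ll1$, this proves (9).

Take $d=\lceil5/\nu\rceil$, so that $\lambda_{d+1}(H)\ge\gamma^{1/2}$ by Lemma 1. Let $P$ project onto the first $d$ eigenvectors of $H$, and put $H_0=I-P+\mu^2P$. Then $H_0\preceq I$, $H\succeq\gamma^{1/2}H_0$ and $\det H_0\ge n^{-3d}$. By (9), $\mathbb E(u^\top H_0u)\prec\gamma^{1/2}$.

The distance from $u_c$ to the space $\{(Pv)_c:v\in\mathbb R^p\}$ is at most $\|(I-P)u\|$. W.o.p. this space, of dimension at most $d$, therefore carries at least half of the trace of $W$. Hence a leading unit eigenvector $w$ satisfies $ww^\top\preceq2dW$. Evaluating this inequality at the sign vector of $w$ gives $\|w\|_1^2\le2dm$.

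Let $\Sigma\preceq I$ be the Schur complement of $(H_0)_{UU}$ in $H_0$. Since $u_c^\top\Sigma u_c\le u^\top H_0u$, we have $w^\top\Sigma w\prec\gamma^{1/2}$. If $A$ is the set added in this round, then $\|w_{A^c}\|^2\le\|w\|_1^2/|A|\prec\gamma$. Thus w.o.p. $\Sigma_{AA}$ has an eigenvalue at most $\gamma^{1/3}$, and its other eigenvalues are at most one. Therefore

$$\det(H_0)_{U\cup A,\,U\cup A}=\det(H_0)_{UU}\,\det\Sigma_{AA}\le\gamma^{1/3}\det(H_0)_{UU}.$$

Every principal minor of $H_0$ is at least $\det H_0$, because $H_0\preceq I$. So at most $9d/\nu$ rounds fail to stop, which is within the allowance. □

For the next two lemmas, let $U$ be a deterministic $\gamma$-admissible set, and assume that

$$\rho:=\frac{\lambda}{a\gamma\min(\gamma,\mu)}\le n^{-\varepsilon/5}.\tag{10}$$

Put $\eta_0=\lambda\sqrt k/\gamma$. Since $ka^2\le K^2$,

$$n^{-1}\le\eta_0\le K\rho\min(\gamma,\mu),\qquad \frac{k}{\gamma^2\mu^2N}\le K^2\rho^2,\qquad\rho^J\le n^{-1}.\tag{11}$$

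For a set $S$, define $\|g\|_{S*}=\sup\{g^\top w:\operatorname{supp}w\subset S,\ \|w\|_H\le1\}$. Call an estimator $\theta$ *$\eta$-accurate* if $\theta-\beta_0=\xi+b$, where $\xi$ is supported on a random set $S$ with $|S|\le3k/\gamma^2$ w.o.p., and

$$|g^\top\xi|\prec N^{-1/2}\|g\|_{S*}\ \text{ for every deterministic }g,\qquad\|b\|_H+\gamma\|b_c\|\prec\eta.\tag{12}$$

Here $S,\xi,b$ may depend on the true law and on the batches used by $\theta$. The part $\xi$ behaves like sampling noise, and refinement will shrink the part $b$. For $\eta\le\eta_0$, (11) and (12) imply

$$\|\xi\|_\infty\prec(\mu\sqrt N)^{-1}\ll a,\qquad\|\theta-\beta_0\|\prec\rho.\tag{13}$$

**Lemma 4** *An estimator of stage $0$ is $\eta_0$-accurate.*

**Proof of Lemma 4** We adapt the argument of van de Geer (2008) for Lipschitz losses. Let $\mathcal L$ be the expected logistic loss, and let $u=\theta-\beta_0$ with $\|\theta\|\le K$. By (4), both $|x^\top\theta|$ and $|x^\top\beta_0|$ are at most $c\sqrt{\ln n}$ outside an event of probability $n^{-6}$. By the Cauchy–Schwarz inequality and $\|u\|\le\|u\|_H/\mu$, that event contributes at most half of $E(x^\top u)^2$. Since $\sigma'(t)\ge e^{-|t|}/4$,

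$$\mathcal L(\theta)-\mathcal L(\beta_0)\ge\alpha_n\|u\|_H^2,\qquad\alpha_n=e^{-c\sqrt{\ln n}}/16.$$

Consider the $p$ variables consisting of the entries of $H_{UU}^{-1/2}x_U$ and the residuals $x_j-H_{jU}H_{UU}^{-1}x_U$, $j\notin U$. In these variables $x^\top u$ has coefficients of $\ell_1$ norm at most

$$\Omega(u)=\|u_c\|_1+\sqrt{|U|}\,\|u\|_H.$$

Each variable has second moment $\prec1$ and, by (11), a deterministic bound $\prec\sqrt N$. By Bernstein's inequality, the largest of their Rademacher averages is $\prec N^{-1/2}$.

The loss is 1-Lipschitz in $x^\top u$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) to moments of any fixed order. They show that the centered empirical loss increment is $\prec R/\sqrt N$, uniformly on $\{\Omega(u)\le R\}$. A union bound over dyadic $R$ then bounds this increment w.o.p. by $\lambda\{\Omega(u)+n^{-1}\}/2$, for all $u$ under consideration.

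Comparing the minimizer with $\beta_0$ gives

$$\alpha_n\|u\|_H^2+\tfrac\lambda2\|u_c\|_1\le2\lambda\sqrt k\,\|u_c\|+\tfrac\lambda2\sqrt{|U|}\,\|u\|_H+\lambda/n.$$

By admissibility, $\alpha_n\|u\|_H^2+\lambda\|u_c\|_1/4\le3\eta_0\|u\|_H+\eta_0^2$. Hence $\|u\|_H\prec\eta_0$ and $\lambda\|u_c\|_1\prec\eta_0^2$. By (7), $\gamma\|u_c\|\prec\eta_0$. Take $\xi=0$ and $b=u$. □

**Lemma 5** *If $n^{-1}\le\eta\le\eta_0$ and the inputs of Step 3 are $\eta$-accurate, then its output is $\rho\eta$-accurate.*

**Proof of Lemma 5** Write $\theta^{(h)}-\beta_0=\xi^{(h)}+b^{(h)}$, with associated sets $S^{(h)}$, and let $S$ be the set in Step 3. By (13), w.o.p. every $j\notin U$ on which $S$ and $s_0$ disagree has $|b_j^{(0)}|\ge a/4$. The number of such indices is $\prec\eta^2/(\gamma a)^2\le k\rho^2$. With $r=|s_0\setminus S|$, it follows that

$$\lambda\sqrt r/\gamma\prec\rho\eta,\qquad\text{and w.o.p.}\quad|S\setminus U|\le2k,\quad|S|\le3k/\gamma^2.\tag{14}$$

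*The error in the responses.* Put $d_i=x_i^\top(\beta_0-\theta^{(0)})$ and $v_{hi}=x_i^\top(\theta^{(h)}-\theta^{(0)})$. Both are $\prec\rho$, by (13) and the independence of the new batch. The ratios $\sigma^{(l)}/\sigma'$ are bounded, and $\sigma'(t+s)\le e^{|s|}\sigma'(t)$. Expand $\sigma(t_i+d_i)$ to order $J$ in (3), and use the identity

$$\prod_{h\le l}v_{hi}-d_i^{\,l}=\sum_{h\le l}(v_{hi}-d_i)\,d_i^{\,l-h}\prod_{h'<h}v_{h'i}.$$

This gives

$$z_i-x_i^\top\beta_0=\frac{y_i-\sigma(x_i^\top\beta_0)}{\sigma'(t_i)}-\sum_{h=1}^Jf_{hi}\,x_i^\top(\theta^{(h)}-\beta_0)+R_i,$$

where $|R_i|\prec\rho^{J+1}$ and $|f_{hi}|\prec\rho$. The factor $f_{hi}$ depends only on $x_i$ and $\theta^{(0)},\dots,\theta^{(h-1)}$.

Split the right side as $e_i+e_i'$, where

$$e_i=\frac{y_i-\sigma(x_i^\top\beta_0)}{\sigma'(t_i)}-\sum_hf_{hi}x_i^\top\xi^{(h)},\qquad e_i'=R_i-\sum_hf_{hi}x_i^\top b^{(h)}.$$

Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the inner product and norm on $\mathbb R^N$ defined by averaging. By Lemma 2 and (11), $\|e'\|_N\prec\rho\eta$.

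If $\phi\in\mathbb R^N$ depends only on $\theta^{(0)}$ and the covariates of the new batch, then

$$|\langle\phi,e\rangle_N|\prec N^{-1/2}\|\phi\|_N.\tag{15}$$

For the first term of $e$, this follows from Hoeffding's inequality, applied conditionally, and $1/\sigma'(t_i)\prec1$. For the term indexed by $h$, apply (12) with $g=N^{-1}\sum_i\phi_if_{hi}x_i$, which is independent of the batches used by $\theta^{(h)}$. The Cauchy–Schwarz inequality and Lemma 2 give $\|g\|_{S^{(h)}*}\prec\rho\|\phi\|_N$, which proves (15).

*The new noise part.* Let $D$ be the design matrix of the batch, and let $\xi$ be the least squares coefficient of $e$ on $D_S$, extended by zeros. For deterministic $g$, we have $g^\top\xi=\langle\phi,e\rangle_N$ with $\phi=D_S\hat H_{SS}^{-1}g_S$. W.o.p. $\|\phi\|_N^2\le2\|g\|_{S*}^2$. So (15) gives the first half of (12).

The residual $e-D\xi$ is orthogonal to $D_S$. Applying (15) to each other column, after projecting out $D_S$, shows that w.o.p. $\max_j|\langle D_j,e-D\xi\rangle_N|\le\lambda/2$.

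*The new remainder.* Write the output as $\beta_0+\xi+b$. Comparing its objective with that of $\beta_0+\xi$ gives

$$\tfrac12\|b\|_{\hat H}^2+\tfrac\lambda2\|b_{S^c}\|_1\le\|e'\|_N\|b\|_{\hat H}+2\lambda\sqrt r\,\|b_c\|.\tag{16}$$

From (7) and $\|b_c\|_1\le\|b_{S^c}\|_1+\sqrt{2k}\,\|b_c\|$, we get

$$\gamma\|b_c\|\le2\|b\|_H+2\gamma\|b_{S^c}\|_1/\sqrt m.$$

From (6), (11) and $\|b\|_1\le\|b_{S^c}\|_1+\sqrt{|S|}\,\|b\|_H/\mu$, we get

$$\|b\|_H\le2\|b\|_{\hat H}+2\sqrt{L/N}\,\|b_{S^c}\|_1.$$

Since $\sqrt{L/N}\le\gamma/\sqrt m$, these combine to

$$\|b\|_H+\gamma\|b_c\|\le6\|b\|_{\hat H}+8\gamma\|b_{S^c}\|_1/\sqrt m.\tag{17}$$

Put $\Theta=\|e'\|_N+12\lambda\sqrt r/\gamma$, so that $\Theta\prec\rho\eta$ by (14). Substituting (17) in (16) and using $r\le m/\ln n$ yields

$$\tfrac12\|b\|_{\hat H}^2+\tfrac\lambda4\|b_{S^c}\|_1\le\Theta\|b\|_{\hat H}.$$

Thus $\|b\|_{\hat H}\le2\Theta$ and $\lambda\|b_{S^c}\|_1\le8\Theta^2$. By (17), $\|b\|_H+\gamma\|b_c\|\le12\Theta+64\Theta^2/\eta_0\prec\rho\eta$. □

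**Proof of Theorem 2 and the upper bounds in Theorem 1** For Version I, take $\gamma=\mu$. Then $\rho=n^\nu/(a\mu^2\sqrt N)$, and (10) follows from $n\pi^5a^2\ge n^\varepsilon$. Under independent censoring it follows from $n\pi a^2\ge n^\varepsilon$.

For Versions II and III, $n\pi^3a^2\ge n^\varepsilon$ gives $N\pi^2\ge ckn^\varepsilon$. For Version II we also have $N\ge ck^2n^\varepsilon$. So Lemma 3 applies with $\gamma=n^{-\nu}$, and $\rho\le n^{3\nu}/(a\mu\sqrt N)\le cn^{-\varepsilon/4}$. Condition on $U$, which is independent of the remaining batches.

In every case, Lemmas 4 and 5 show by induction that stage $l$ is $\max(\rho^l\eta_0,n^{-1})$-accurate. Stage $J$ is therefore $n^{-1}$-accurate, and

$$\|\hat\theta-\beta_0\|_\infty\prec(\mu\sqrt N)^{-1}\ll a.$$

Hence $\hat s=s_0$ w.o.p., uniformly over the class. □

The remaining proofs use a family of laws $P_{v,B}$, indexed by a unit vector $v$ and $0\le B\le K$. Let $Z\sim N(0,I_p)$ and $\zeta=v^\top Z$, and let $T$ have hazard $e^{B\zeta}/4$. Choose $\omega$ with $\Pr(|\zeta|\le\omega)=11\pi$. Then $\omega\le15\pi$ and $B\omega\le1$. If $|\zeta|>\omega$, put $C=0$. Otherwise call the subject *followed*, and give $C$ the hazard $1-e^{B\zeta}/4$.

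Given $Z$, a followed subject has $X\sim{\rm Exp}(1)$ and, independently, $\delta\sim{\rm Bernoulli}(e^{B\zeta}/4)$. Model (1) holds with $\beta_0=Bv$, and so do (A1)–(A3).

**Proof of the lower bounds in Theorem 1** Let $v$ be the first coordinate vector. The laws $P_{v,a}$ and $P_{v,0}$ belong to $\mathcal C$ and have different sets $s_0$. They differ only in the Bernoulli probability for followed subjects, by $O(a\omega)$. Their $n$-sample Kullback–Leibler divergence is therefore $O(n\pi^3a^2)$. If it tends to zero, no procedure can distinguish them.

For independent censoring, let $C=\infty$ with probability $\pi$ and $C=0$ otherwise, and compare the hazards $e^{aZ_1}$ and $1$. The divergence is $n\pi(e^{a^2/2}-1)=O(n\pi a^2)$. □

**Proof of Theorem 3** Choose $\varepsilon$ with $n\pi^5a^2\le n^{-\varepsilon}$ and $n\pi\le k^2n^{-\varepsilon}$. The hypotheses give $\pi=O(n^{-\varepsilon/2})$, $n\pi\gg1$ and $a\ll1$. Put $h=\lceil\sqrt{n\pi}\,n^{\varepsilon/8}\rceil$. Then

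$$h\le k,\qquad h^2=o(p),\qquad ah\pi^2\ll1.$$

*Part 1.* As in Buhai et al. (2024) and Kelner et al. (2024), we treat one coordinate of the PCA observations as a response. Consider (H) with

$$1-\vartheta=(11\pi\ln n)^2,\qquad M=\lceil22n\pi\rceil.$$

Its conditions hold for small $\epsilon_0$. Write an observation as $(Y_0,Y)\in\mathbb R\times\mathbb R^p$. Under the alternative, $Y$ has variance $\tau^2=1-\vartheta h/(h+1)\ge1-\vartheta$ along $v$, and is standard normal on $v^\perp$. Moreover,

$$Y_0\mid Y\sim N\Big(\frac{\vartheta\sqrt h\,v^\top Y}{1+h(1-\vartheta)},\ s^2\Big),\qquad s^2=\frac{1-\vartheta}{\tau^2}.$$

Put $t=a\{1+h(1-\vartheta)\}/\vartheta\ll1$, $\beta_0=a\sqrt h\,v$ and $V=\exp(tY_0-t^2s^2/2)/4$. The statistic $V$ can be computed without knowing $v$, and $E(V\mid Y)=\exp(\beta_0^\top Y)/4$.

Generate $n$ subjects independently as follows.

- With probability $1-11\pi$, draw $Z\sim N(0,I_p)$ and put $X=\delta=0$.
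- Otherwise call the subject followed and take a new observation $(Y_0,Y)$. Put $Z=Y$, and draw $X\sim{\rm Exp}(1)$ and $\delta\sim{\rm Bernoulli}(\min\{V,1\})$ independently.

With probability tending to one, $M$ observations suffice. Under the null, $Z$ is standard normal and independent of $(X,\delta)$, and the resulting law is in $\mathcal C$ with $s_0=\emptyset$.

Under the alternative, compare the data with the following Cox model. It has the same joint law of $Z$ and the follow-up indicator. The hazard of $T$ is $e^{\beta_0^\top Z}/4$. The hazard of $C$ is $(1-e^{\beta_0^\top Z}/4)_+$ for followed subjects, and $C=0$ for the others.

The two laws differ only through the truncation of $V$ and the event $|\beta_0^\top Y|>1$. Both $tY_0$ and $\beta_0^\top Y$ are centered normal with variance at most $t^2\ll1$. Hence $nE(V-1)_+\to0$ and $n\Pr(|\beta_0^\top Y|>1)\to0$, and the $n$-sample total variation distance tends to zero.

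In this Cox model, the ratio of the density of $Z$ to the standard normal density lies between $1-11\pi$ and $1+11\pi/\tau\le1+1/\ln n$. So (A2) and (A3) hold, and (A1) and (A4) hold by construction. A consistent polynomial-time selector would thus give a test that contradicts (H), namely the test that rejects when $\hat s\ne\emptyset$.

*Part 2.* We use the low-degree likelihood ratio method (Kunisky et al. 2022). Let $\mathbb P$ be the mixture of $P_{v,B}^{\otimes n}$, with $v$ distributed as in (H) and $B=a\sqrt h$. Under $\mathbb Q$, let $Z$ and $(X,\delta)$ be independent, with the same marginals as under $P_{v,B}$. This is a law in $\mathcal C$ with $s_0=\emptyset$.

Let $R$ record whether a subject is not followed, is followed and censored, or fails. Put $p_r(\zeta)=\Pr(R=r\mid\zeta)$, and let $p_{rl}$ be its coefficient of degree $l$ in the orthonormal Hermite basis. The likelihood ratio for one subject is $p_R(\zeta)/p_{R0}$.

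We have $p_{r0}\ge c\pi$. The orthonormal Hermite polynomials are uniformly bounded on $[-1,1]$, by Cramér's inequality, so $|p_{rl}|\le c'\pi$ for $l\ge1$. Since $[-\omega,\omega]$ is symmetric and each $p_r$ is $O(B)$-Lipschitz on it, $|p_{r1}|\le c'B\pi^3$. Define

$$\Phi(t)=\sum_{l\ge0}t^l\sum_rp_{rl}^2/p_{r0}.$$

Then $\Phi(0)=1$, and for $0\le t\le1/2$,

$$\Phi(t)^n\le\exp\{cn(a^2h\pi^5t+\pi t^2)\}.\tag{18}$$

Let $d=\lfloor n^{\varepsilon/10}\rfloor$, and let $\Psi$ be the power series of $\Phi^n$ truncated at degree $d$. Let $\Lambda$ be the projection of $d\mathbb P/d\mathbb Q$ onto the statistics of degree at most $d$ described in the theorem. Hermite orthogonality gives $E_{\mathbb Q}\Lambda^2=E\,\Psi(v^\top v')$, where $v'$ is an independent copy of $v$.

Let $O$ be the size of the intersection of the supports of $v$ and $v'$, so that $|v^\top v'|\le O/h$. The coefficients of $\Psi$ are nonnegative, and hence

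$$|\Psi(v^\top v')|\le\Psi(d/h)\max(1,O/d)^d\le\Phi(d/h)^n\,e^{O}.$$

By (18) and the choice of $d$ and $h$, $\Phi(d/h)^n\to1$. Hoeffding's comparison of hypergeometric and binomial laws gives $Ee^O\le\exp\{(e-1)h^2/p\}\to1$. Thus $E_{\mathbb Q}(\Lambda-1)^2\to0$. Since $E_{\mathbb P}f-E_{\mathbb Q}f=\operatorname{Cov}_{\mathbb Q}(\Lambda,f)$, the Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 4** Take $P_{v,B}$ with $v=(1,1,0,\dots,0)^\top/\sqrt2$ and $B=a\sqrt2$. At the empty model, the partial profile score of Yu and Luo (2022) is

$$\psi_j=n^{-1}\sum_iZ_{ij}M_i,\qquad M_i=\delta_i-\hat\Lambda(X_i),$$

where $\hat\Lambda$ is the Nelson–Aalen estimator. The vector $M$ depends only on the times and indicators, and it is nonzero with probability tending to one. It vanishes outside the $O_P(n\pi)$ followed subjects.

Condition on the times and indicators. The variables $n\psi_j/\|M\|$, $j\ge3$, are independent standard normal, so their maximum exceeds $\sqrt{\ln p}$ with probability tending to one. For a followed subject, $\zeta$ has conditional mean $O(a\omega^2)$. This is because its density is a symmetric density on $[-\omega,\omega]$ multiplied by a factor $1+O(a|\zeta|)$. So $Z_{i1}$ and $Z_{i2}$ have conditional means $O(a\pi^2)$ and conditional variances at most one. For $j=1,2$, it follows that

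$$n|\psi_j|/\|M\|=O_P(1+a\pi^2\sqrt{n\pi})=o_P(\sqrt{\ln p}).$$

Standardizing the columns multiplies the scores by factors that are uniformly $1+o_P(1)$, since $\sum_iM_i=0$ and $\ln p=o(n)$. The first feature proposed is therefore irrelevant with probability tending to one. PPS never deletes a feature, so its output is then either empty or contains an irrelevant feature. □
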